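# Flux Matching Computes Smooth Schrödinger Bridges on the Torus in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard iterations for the Schrödinger bridge (SB) slow down as the noise level $\varepsilon$ tends to zero. We study a marginal-preserving iteration that regresses the time-symmetric current velocity on a gradient and then restores the reference bridges. We work on the $d$-dimensional torus, with smooth positive marginals, a smooth reference drift, additive nondegenerate noise and exact steps. The iteration converges monotonically and linearly from every coupling of finite entropy. Suppose also that the zero-noise problem has a smooth solution, which is automatic for a Brownian reference. Then, for small $\varepsilon$, each round multiplies the relative entropy error by at most $1-1/(10\Lambda)$ once that error is below $\varepsilon^{d+1}$. The constant $\Lambda$ does not depend on $\varepsilon$; in the Brownian case it is the bi-Lipschitz constant of the Brenier map. Under the same assumption, a continuation in the noise reaches error $\delta$ from the independent coupling in $O(1+\log(1/\varepsilon)+\log(1/\delta))$ rounds, with constants depending on the data. The proof rests on an entropy identity for two concurrent half-bridges.

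## 1 Introduction

The Schrödinger bridge is the path law closest to a reference diffusion among those with prescribed initial and terminal distributions. Two iterations dominate its computation. The Sinkhorn algorithm corrects one marginal at a time. Iterative Markovian fitting (IMF; Shi et al., 2023; Peluchetti, 2023) keeps both marginals, and alternates between fitting a Markov drift and restoring the reference bridges.

Transport and control call for small noise $\varepsilon$, where both methods degrade. For regular data the sharp Sinkhorn rate is $1-\Theta(\varepsilon)$ (Chizat et al., 2024). The exponential rates for IMF of Gentiloni Silveri et al. (2025) require a large time horizon.

The paper *Symmetrized Schrödinger Bridge Matching* (Anonymous, n.d.) seeks a method that keeps both marginals, accepts general dynamics and improves monotonically. It proposes two ingredients. The forward and backward projections are carried out concurrently. The learning target is the probability flux, whose velocity is the reference drift plus a gradient. The rate stated there, for a static iteration with cost $c$, is $1-e^{-22\|c\|_\infty/\varepsilon}$. This leaves open whether either ingredient gives a real speed-up.

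We show that the flux does. At small noise, a weak circulating current barely changes the densities and barely makes paths cross, so the two steps of IMF hardly detect it. Regression on gradients removes such currents. Algorithm 1 is IMF with this one change. It is not the algorithm of Anonymous (n.d.), whose concurrent projections instead enter our proof.

**Algorithm 1** Flux matching.

> **Input:** a mixture $\mathbb P^0$ of reference bridges with end marginals $\mu,\nu$.
> **for** $\ell=0,1,\dots$ **do**
> 1. Fit the current velocity of $\mathbb P^\ell$ by $f+\nabla\Phi$ in least squares, where $f$ is the reference drift.
> 2. Run from $\mu$ the diffusion with drift $f+\nabla\Phi+\frac\varepsilon2\nabla\log\rho$, where $\rho_t$ is the density of $\mathbb P^\ell$ at time $t$.
> 3. Join its endpoints by reference bridges to obtain $\mathbb P^{\ell+1}$.

**Table 1:** Worst-case factor by which one round multiplies the entropy error near the solution, for the example of Section 6 and small $\varepsilon$.

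| | Keeps $\mu$ and $\nu$ | Factor |
|---|---|---|
| Sinkhorn | ✗ | $\ge e^{-8\pi^2\varepsilon}$ |
| Symmetrized Sinkhorn | ✗ | $\ge e^{-4\pi^2\varepsilon}$ |
| IMF | ✓ | $\ge 1-Ce^{-1/(9\varepsilon)}$ |
| Flux matching | ✓ | $\le 0.9$ |

We prove three results for smooth data on the torus and exact steps. First, flux matching converges monotonically and linearly at every noise level (Theorem 3.1). Second, if the zero-noise problem has a smooth solution, its rate is independent of the noise in a neighborhood of polynomial size (Theorem 3.3). Third, under the same assumption, an annealed version needs only logarithmically many rounds in total (Theorem 4.1). We assume neither log-concavity of the marginals nor reversibility of the reference.

## 2 Schrödinger Bridge Problem and Flux Matching

**The problem.** Let $\mu,\nu$ be smooth positive probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $f$ be a smooth vector field on $[0,1]\times\mathbb T^d$, and let $\varepsilon\in(0,1]$. The reference $\mathbb Q$ is the law of
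$$dX_t=f_t(X_t)\,dt+\sqrt\varepsilon\,dW_t,\qquad X_0\sim\mu,$$
with transition densities $k_{st}(x,z)$. Write $\mathcal P(\mu,\nu)$ for the path laws with end marginals $\mu,\nu$, and $H$ for relative entropy. Subscripts on a path law denote marginals at the indicated times.

The bridge $\mathbb P_*$ minimizes $H(\cdot|\mathbb Q)$ over $\mathcal P(\mu,\nu)$. Its density is $e^{\varphi_*(X_0)+\psi_*(X_1)}$ with bounded potentials (Nutz, 2021). Hence the error of $\mathbb P\in\mathcal P(\mu,\nu)$ satisfies
$$\mathcal E(\mathbb P):=H(\mathbb P|\mathbb P_*)=H(\mathbb P|\mathbb Q)-H(\mathbb P_*|\mathbb Q).\tag{1}$$

**Bridge mixtures.** A *bridge mixture* is a law $\mathbb P=h(X_0,X_1)\mathbb Q\in\mathcal P(\mu,\nu)$ with $\mathcal E(\mathbb P)<\infty$. For $0<t<1$ put
$$h_t(x,z)=\int k_{t1}(z,y)h(x,y)\,dy,\qquad \hat h_t(z,y)=\int\mu(x)k_{0t}(x,z)h(x,y)\,dx,$$
$$\beta_t=\varepsilon\nabla_z\log h_t(X_0,X_t),\qquad \hat\beta_t=\varepsilon\nabla_z\log\hat h_t(X_t,X_1).$$
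By Doob's transform, $\mathbb P$ has forward drift $f+\beta$ and backward drift $-f+\hat\beta$. Let $b_t(z)$ and $\hat b_t(z)$ be the conditional means of $\beta_t$ and $\hat\beta_t$ given $X_t=z$. The density $\rho_t(z)=\iint h\,\mu\,k_{0t}k_{t1}\,dx\,dy$ is smooth and positive on $(0,1)\times\mathbb T^d$. Differentiating under the integral gives
$$b+\hat b=\varepsilon\nabla\log\rho,\qquad \partial_t\rho+\nabla\cdot(\rho(f+b))=\tfrac\varepsilon2\Delta\rho.\tag{2}$$
The current velocity is $f+\frac12(b-\hat b)$, and the probability flux is its product with $\rho$.

**The flux step.** Let $\Phi_t$ minimize $\int|\nabla\Phi-\frac12(b_t-\hat b_t)|^2\rho_t$, and set
$$Y=\Phi+\tfrac\varepsilon2\log\rho,\qquad \hat Y=-\Phi+\tfrac\varepsilon2\log\rho,\qquad \Psi=e^{Y/\varepsilon},\qquad\hat\Psi=e^{\hat Y/\varepsilon}.\tag{3}$$
Then $\Psi\hat\Psi=\rho$. By (2), $\nabla Y_t$ and $\nabla\hat Y_t$ are the $L^2(\rho_t)$ projections of $b_t$ and $\hat b_t$ onto gradients. One regression therefore serves both directions of time. Define
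$$\mathsf F\mathbb P=\operatorname{argmin}\{H(\mathbb M|\mathbb Q):\ \mathbb M_t=\mathbb P_t\text{ for all }t\in[0,1]\}.$$
The minimizer exists and is unique, because the constraint set is convex and closed in total variation (Csiszár, 1975). It has drift $f+\nabla Y$ (Lemma A.2), as in Algorithm 1.

**The bridge step.** Let $\mathsf R\mathbb M$ have the endpoint law of $\mathbb M$ and the bridges of $\mathbb Q$. The chain rule gives $\mathcal E(\mathsf R\mathbb M)\le\mathcal E(\mathbb M)$. One *round* is the map $\mathsf{RF}$, which preserves $\mu$ and $\nu$ exactly.

For $f=0$ the bridges are explicit. In general, if $\mathbb M$ and $\mathbb Q$ are equivalent and $w=d\mathbb Q/d\mathbb M$, then $\mathsf R$ reweights $\mathbb M$ by $w/\mathbb E_{\mathbb M}[w\mid X_0,X_1]$. This expression involves no transition kernel.

## 3 Theoretical Analyses of Flux Matching

All proofs are in Appendix A.

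**Theorem 3.1 (Monotone linear convergence).** *For every $\varepsilon_1\in(0,1]$ there is $\theta<1$, depending only on $\varepsilon_1,d,f$, such that*
$$\mathcal E(\mathsf{RF}\mathbb P)\le\theta\,\mathcal E(\mathbb P)$$
*for all $\varepsilon\in[\varepsilon_1,1]$ and all bridge mixtures $\mathbb P$.*

To let the noise vanish, we assume that the limiting problem has a classical solution.

**Assumption 3.2.** There are smooth functions $\bar\rho>0$ and $\bar\Phi$ on $[0,1]\times\mathbb T^d$ such that, with $v=f+\nabla\bar\Phi$,
$$\partial_t\bar\rho+\nabla\cdot(\bar\rho v)=0,\qquad\partial_t\bar\Phi+f\cdot\nabla\bar\Phi+\tfrac12|\nabla\bar\Phi|^2=0,\qquad\bar\rho_0=\mu,\quad\bar\rho_1=\nu .$$

We call $(d,f,\mu,\nu,\bar\rho,\bar\Phi)$ *the data*. Put $L_\pm(t)=\max_{z,\,|e|=1}\pm\,e\cdot\nabla v_t(z)e$. Both functions are nonnegative, since $\nabla v_t$ has mean zero. Define
$$\Lambda=\max\Big\{\int_0^1e^{2\int_s^1L_+}\,ds,\ \int_0^1e^{2\int_0^sL_-}\,ds\Big\}\ge1.\tag{4}$$

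For $f=0$, Assumption 3.2 holds for all smooth positive marginals, and $\Lambda=\max\{\operatorname{Lip}T,\operatorname{Lip}T^{-1}\}$, where $T$ is the Brenier map (Appendix A.4). For general $f$ it is a genuine hypothesis. It holds whenever $\nu$ is obtained from $\mu$ along Hamilton–Jacobi characteristics that form no caustic on $[0,1]$.

**Theorem 3.3 (Noise-independent contraction).** *Under Assumption 3.2 there is $\varepsilon_0>0$, depending only on the data, with the following property. If $\varepsilon\le\varepsilon_0$ and $\mathbb P$ is any bridge mixture with $\mathcal E(\mathbb P)\le\varepsilon^{d+1}$, then*
$$\mathcal E(\mathsf{RF}\mathbb P)\le\Big(1-\frac1{10\Lambda}\Big)\mathcal E(\mathbb P).$$

No regularity is required of the coupling or of the fitted drift. The neighborhood is invariant, and by Theorem 3.1 every run eventually enters it. The factor depends on the dimension only through $\Lambda$.

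Both theorems come from one identity. Fix $t\in(0,1)$, and let $\Psi,\hat\Psi$ be the functions (3) at that time. Form a forward half-bridge from $\mu$ and, concurrently, a backward half-bridge from $\nu$:
$$\pi^+(x,z)=\alpha(x)k_{0t}(x,z)\Psi(z),\qquad\pi^-(z,y)=\hat\Psi(z)k_{t1}(z,y)\hat\alpha(y).$$
The factors $\alpha,\hat\alpha$ are chosen so that $\pi^+$ has $x$-marginal $\mu$ and $\pi^-$ has $y$-marginal $\nu$. Let $\rho^\pm$ be the $z$-marginals. Since $\Psi\hat\Psi=\rho_t$,
$$\kappa:=\iint\alpha(x)k_{01}(x,y)\hat\alpha(y)\,dx\,dy=\int\frac{\rho^+\rho^-}{\rho_t}.$$
This is an interior-time version of the normalizing constant in symmetrized Sinkhorn (Anonymous, n.d.). Let $\mathbb S=\kappa^{-1}(\alpha/\mu)(X_0)\,\hat\alpha(X_1)\,\mathbb Q$.

**Proposition 3.4 (Concurrent half-bridge identity).** *For every bridge mixture $\mathbb P$,*
$$\mathcal E(\mathbb P)+H(\mathbb P_*|\mathbb S)=I(X_0;X_1|X_t)+H(\mathbb P_{0t}|\pi^+)+H(\mathbb P_{t1}|\pi^-)+\log\kappa,$$
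*where $I$ is conditional mutual information under $\mathbb P$. If $\rho^\pm\le M\rho_t$, then*
$$\log\kappa\le M\big(H(\mathbb P_{0t}|\pi^+)+H(\mathbb P_{t1}|\pi^-)\big).$$

The right-hand side does not involve the unknown bridge. We bound each of its terms by the entropy that the flux step removes. The functional inequalities needed concern only the law of $X_t$ given one endpoint. Near the solution that law has width of order $\sqrt\varepsilon$, and so the noise level cancels.

## 4 Annealed Flux Matching

### 4.1 Changing the Noise Level

Theorem 3.1 gives no useful bound, at small noise, on the time needed to enter the neighborhood of Theorem 3.3. We avoid this delay by transferring information between noise levels. The continuity equation is linear in the density and the flux, and it does not contain $\varepsilon$. Density curves can therefore be extrapolated without disturbing their endpoints.

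Set $m=4d+9$. The *nodes of scale $\tau$* are $\varepsilon^{(i)}=\tau(m+i)/(2m)$ for $i=0,\dots,m$. Let $w_i(\varepsilon)$ be their Lagrange polynomials, and let $\Pi$ retain the Fourier modes $n$ with $|n|_\infty\le1/\tau$. Given the density curves $\rho^i$ of bridge mixtures at these nodes, put
$$\tilde\rho_t=\rho^{\rm lin}_t+\Pi\sum_{i=0}^mw_i(\varepsilon)\,(\rho^i_t-\rho^{\rm lin}_t),\qquad\rho^{\rm lin}_t=(1-t)\mu+t\nu.\tag{5}$$
This curve has unit mass and joins $\mu$ to $\nu$. When it is positive, solve
$$\partial_t\tilde\rho+\nabla\cdot\big(\tilde\rho(f+\nabla\tilde Y)\big)=\tfrac\varepsilon2\Delta\tilde\rho\tag{6}$$
for $\tilde Y$. This is a linear problem of the same kind as the flux step. A *restart* at level $\varepsilon$ applies $\mathsf R$ to the diffusion started from $\mu$ with drift $f+\nabla\tilde Y$. We count it as one round.

### 4.2 Global Complexity

**Algorithm 2** Annealed flux matching.

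> **Input:** $\varepsilon\le\varepsilon_0<1$, $\delta\in(0,1)$, an integer $N_0$, and $\Lambda$.
> 1. Put $\tau_j=\varepsilon^{2^{-j}}$, and let $n$ be the largest index with $\tau_n\le\varepsilon_0$.
> 2. At each node of scale $\tau_n$, run $N_0$ rounds from the coupling $\mu\otimes\nu$.
> 3. For $j=n-1,\dots,0$, at each node of scale $\tau_j$, restart from scale $\tau_{j+1}$ and run $\lceil10\Lambda m\log(1/\tau_j)\rceil$ rounds.
> 4. At the node $\varepsilon$, run $\lceil10\Lambda\log(1/\delta)\rceil$ further rounds.

**Theorem 4.1 (Logarithmic complexity).** *Under Assumption 3.2 there are $\varepsilon_0,N_0,C_0$, depending only on the data, such that Algorithm 2 is well defined for all $\varepsilon\le\varepsilon_0$ and $\delta\in(0,1)$. Every path law it produces lies in $\mathcal P(\mu,\nu)$. Its output satisfies $H(\mathbb P|\mathbb P_*)\le\delta$, and it uses at most*
$$C_0+20(4d+10)^2\Lambda\log\frac1\varepsilon+10\Lambda\log\frac1\delta$$
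*rounds.*

For $\varepsilon>\varepsilon_0$, Theorem 3.1 already gives $O(1+\log(1/\delta))$ rounds. A final extrapolation to zero noise solves the deterministic problem.

**Corollary 4.2.** *Under Assumption 3.2 and for $\delta\in(0,1)$, $O(1+\log(1/\delta))$ rounds produce a feedback $\nabla\tilde Y$, smooth in space and square integrable in time, such that the flow of $\dot x=f+\nabla\tilde Y$ carries $\mu$ exactly to $\nu$ and $\|\nabla\tilde Y-\nabla\bar\Phi\|_{L^2([0,1]\times\mathbb T^d)}\le\delta$. The implied constant depends only on the data.*

## 5 Related Works

The idea of constraining a marginal-preserving iteration to gradients is due to Q. Liu (2022), whose $c$-rectified flow is Algorithm 1 with $\varepsilon=0$ and $f=0$. Hertrich et al. (2025) showed that this flow has non-optimal fixed points, and suggested that bridge matching becomes arbitrarily slow at small noise. Chambolle & Hertrich (2026) study its limit points when it is combined with minibatch transport.

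The diffusion of least entropy with given time marginals goes back to Carlen (1984) and Cattiaux & Léonard (1994). Action matching (Neklyudov et al., 2023) learns it from samples. The time-symmetric form of the SB problem is developed by Chen et al. (2016), and Y.-H. Chen et al. (2026) build a neural solver on it. G.-H. Liu et al. (2024) and Noble et al. (2026) extend IMF to references without explicit bridges.

For smooth marginals on the torus, Berman (2020) approximates the transport potential with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ Sinkhorn iterations. Acceleration replaces the local Sinkhorn gap by its square root (Chen & Xu, 2026). We are not aware of a published noise-independent rate, or logarithmic round count, for a marginal-preserving SB iteration.

Several tools are borrowed. Annealing is standard for Sinkhorn (Schmitzer, 2019), and Chizat et al. (2020) apply Richardson extrapolation to entropic costs. Koehler et al. (2023) use log-Sobolev inequalities to compare score matching with likelihood. Lemma A.1 is a classical semiconcavity argument, and Lemma A.4 is a WKB expansion. We use no proposition of Anonymous (n.d.).

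## 6 A Comparison on the Circle

The following elementary computations give Table 1. Take $d=1$, $f=0$ and $\mu=\nu=1$. Then $\mathbb P_*=\mathbb Q$ and $\Lambda=1$, so Theorem 3.3 gives the factor $0.9$.

**Sinkhorn.** Let $s=e^{-2\pi^2\varepsilon}$. The normalized coupling with potentials $\eta a\cos2\pi x$ and $\eta a'\cos2\pi y$ has error $\frac{\eta^2}4(a^2+a'^2+2saa')+O(\eta^3)$. To first order, a projection replaces $a$ by $-sa'$, or $a'$ by $-sa$. A Sinkhorn sweep therefore multiplies $(a,a')=(-s,1)$ by $s^2$, and a concurrent step multiplies $(1,-1)$ by $s$. As $\eta\to0$, the error ratios tend to $s^4$ and $s^2$.

**IMF.** Let $Z\sim N(0,\varepsilon)$, and let $\gamma$ be the density of $Z$ modulo $1$. Start from the coupling $\gamma(y-x-c)$, whose error is asymptotically proportional to $c^2$. By translation invariance and the linear mean of a Brownian bridge, its Markov drift is the constant
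$$c'=-\varepsilon\int\gamma(z-c)\frac{\gamma'(z)}{\gamma(z)}\,dz=c\,\varepsilon\int\frac{\gamma'^2}{\gamma}+O(c^2).$$
So IMF replaces $c$ by $c'$. Since $\mathbb E[Z\mid Z\bmod1]=-\varepsilon\gamma'/\gamma$,
$$1-\varepsilon\int\frac{\gamma'^2}\gamma=\frac{\mathbb E\operatorname{Var}(Z\mid Z\bmod1)}\varepsilon\le\frac4\varepsilon\,\mathbb E\big[Z^2;|Z|\ge\tfrac12\big]\le Ce^{-1/(9\varepsilon)}.$$
Flux matching solves this instance in one round, because $\rho_t\equiv1$.

## 7 Conclusion

For smooth problems on the torus with a classical zero-noise solution, matching the flux removes the noise level from the local rate of bridge matching. With annealing, the total number of rounds is logarithmic.

The results have limits. We count exact rounds, not samples or arithmetic operations, and a round costs more than a Sinkhorn step. The constants $\varepsilon_0$ and $C_0$ are not explicit and may be poor in high dimension. We do not claim a noise-independent factor far from the solution. Degenerate noise, as in second-order mechanical systems, is not covered.

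## References

Anonymous. Symmetrized Schrödinger bridge matching. Manuscript under double-blind review, n.d.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.* 145, 2020.

E. Carlen. Conservative diffusions. *Comm. Math. Phys.* 94, 1984.

P. Cattiaux, C. Léonard. Minimization of the Kullback information of diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 1994.

A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.

L. Chen, Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.

Y. Chen, T. Georgiou, M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.* 169, 2016.

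Y.-H. Chen, A. Halder, H. Liu. Neural Schrödinger bridge via Yasue action with applications to generative modeling. arXiv:2611.28623, 2026.

L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329, 1999.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for iterative Markovian fitting. arXiv:2510.20871, 2025.

D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.

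F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

G.-H. Liu, Y. Lipman, M. Nickel, B. Karrer, E. Theodorou, R. T. Q. Chen. Generalized Schrödinger bridge matching. *ICLR*, 2024.

Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.

K. Neklyudov, R. Brekelmans, D. Severo, A. Makhzani. Action matching: learning stochastic dynamics from samples. *ICML*, 2023.

M. Noble, M. Scheid, Y. Janati, E. Moulines, A. Durmus. Twisted Schrödinger bridge matching. arXiv:2607.16987, 2026.

M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.

S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR* 24, 2023.

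B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.* 41, 2019.

Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.

## A Proofs

Let $J=[\frac14,\frac34]$. Constants $c,C>0$ depend only on the data. In Sections A.1–A.3 they depend only on $d$ and $f$.

### A.1 Preliminaries

A density $q$ satisfies $\mathrm{LSI}(K)$ if $H(p|q)\le\frac K2\int|\nabla\log(p/q)|^2p$ for all smooth positive densities $p$. We use three standard facts.

**(F1)** The uniform density on $\mathbb T^d$ satisfies an LSI. If $q$ satisfies $\mathrm{LSI}(K)$, then $q'$ satisfies $\mathrm{LSI}(Ke^{\operatorname{osc}\log(q'/q)})$. This is the Holley–Stroock lemma (Bakry et al., 2014, Chapter 5).

**(F2)** Let $dX_s=B_s(X_s)ds+\sqrt\varepsilon\,dW_s$ start from a point, with $B$ smooth and $e\cdot\nabla B_se\le L(s)$ for unit vectors $e$. Then the law of $X_t$ satisfies $\mathrm{LSI}\big(\varepsilon\int_0^te^{2\int_s^tL}ds\big)$. Indeed, synchronous coupling gives $|\nabla P_{st}g|\le e^{\int_s^tL}P_{st}|\nabla g|$ for the transition operators. Insert this in
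$$P_{0t}(g\log g)-P_{0t}g\log P_{0t}g=\frac\varepsilon2\int_0^tP_{0s}\Big(\frac{|\nabla P_{st}g|^2}{P_{st}g}\Big)ds$$
and apply Cauchy–Schwarz.

**(F3)** If $A^{-1}\le\rho\le A$ and $\nabla\cdot(\rho\nabla u)=\nabla\cdot(\rho F)$ on $\mathbb T^d$, then $\operatorname{osc}u\le C(A,d)\|F\|_{L^{d+1}}$. This follows from the energy estimate, Poincaré's inequality and local boundedness of weak solutions (Gilbarg & Trudinger, 2001, Theorem 8.17).

**Lemma A.1.** *If $t-s\ge\frac14$, both gradients of $\log k_{st}(x,z)$ are bounded by $C/\varepsilon$. Consequently, for every bridge mixture and every $t\in J$,*
$$|b_t|\le C,\qquad|\nabla\log\rho_t|\le C/\varepsilon.\tag{7}$$

*Proof.* In either variable, with $r$ the elapsed time, the kernel is a positive solution of $\partial_ru=\frac\varepsilon2\Delta u+B\cdot\nabla u+Vu$. Here $(B,V)$ is $(-f,-\nabla\cdot f)$ or $(f,0)$. Thus $U=-\varepsilon\log u$ solves
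$$\partial_rU=\tfrac\varepsilon2\Delta U-\tfrac12|\nabla U|^2+B\cdot\nabla U-\varepsilon V .$$
Let $\omega(r)=\max_{z,|e|=1}U_{ee}\ge0$, where subscripts denote directional derivatives. Each $\partial_iU$ vanishes somewhere on every $i$-th coordinate circle. Integrating from such a zero in both directions gives $|\partial_iU|\le\omega$. Differentiating the equation twice gives
$$\partial_rU_{ee}=\tfrac\varepsilon2\Delta U_{ee}+(B-\nabla U)\cdot\nabla U_{ee}-|\nabla U_e|^2+2B_e\cdot\nabla U_e+B_{ee}\cdot\nabla U-\varepsilon V_{ee}.$$
At a maximizer, $|\nabla U_e|\ge\omega$. So the locally Lipschitz function $\omega$ satisfies, almost everywhere,
$$\omega'\le-\tfrac12\omega^2+C\omega+C\le-\tfrac14\omega^2+C'.$$
Comparison with $4/(r-r_0)+2\sqrt{C'}$, followed by $r_0\downarrow0$, gives $\omega(r)\le4/r+2\sqrt{C'}$. This bounds $\nabla U$ for $r\ge\frac14$. Finally, $b_t$ and $\hat b_t$ are averages of $\varepsilon\nabla_z\log k_{t1}$ and $\varepsilon\nabla_z\log k_{0t}$, so (2) gives (7). ∎

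### A.2 Proposition 3.4 and the Gain of One Round

*Proof of Proposition 3.4.* The function $\log(d\mathbb S/d\mathbb Q)$ is a sum of bounded functions of $X_0$ and of $X_1$. It has the same mean under $\mathbb P$ and $\mathbb P_*$, so (1) gives $H(\mathbb P|\mathbb S)=\mathcal E(\mathbb P)+H(\mathbb P_*|\mathbb S)$.

Since $d\mathbb P/d\mathbb S$ depends only on the endpoints, $H(\mathbb P|\mathbb S)=H(\mathbb P_{0t1}|\mathbb S_{0t1})$. The density of $\mathbb S_{0t1}$ is $\pi^+\pi^-/(\kappa\rho_t)$. Writing $p$ for densities under $\mathbb P$, we have
$$\frac{p_{0t1}}{\mathbb S_{0t1}}=\frac{p_{0t1}\,\rho_t}{p_{0t}\,p_{t1}}\cdot\frac{p_{0t}}{\pi^+}\cdot\frac{p_{t1}}{\pi^-}\cdot\kappa .$$
Taking logarithms and expectations gives the identity.

Now let $a_\pm=\rho^\pm/\rho_t\le M$, which forces $M\ge1$. On $(0,M]$ we have $a-1-\log a\ge(a-1)^2/(2M)$. Therefore
$$\log\kappa\le\kappa-1=\int(a_+-1)(a_--1)\rho_t\le\frac12\sum_\pm\int(a_\pm-1)^2\rho_t\le M\sum_\pm H(\rho_t|\rho^\pm).$$
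The data processing inequality completes the proof. ∎

For a bridge mixture $\mathbb P$, put $D=\mathcal E(\mathbb P)-\mathcal E(\mathsf F\mathbb P)$ and
$$e_t=\frac1{2\varepsilon}\mathbb E|\beta_t-\nabla Y_t(X_t)|^2,\qquad\hat e_t=\frac1{2\varepsilon}\mathbb E|\hat\beta_t-\nabla\hat Y_t(X_t)|^2 .$$

**Lemma A.2.** *Each of $\int_Je_t\,dt$, $\int_J\hat e_t\,dt$ and $\sup_{t\in J}I(X_0;X_1|X_t)$ is at most $D$. Moreover, $\mathsf F\mathbb P$ has drift $f+\nabla Y$.*

*Proof.* Let $\mathbb M$ be any law of finite entropy with time marginals $\rho_t$. It has a drift $f+u$, and its entropy up to time $t$ is $\frac1{2\varepsilon}\mathbb E\int_0^t|u|^2$ (Léonard, 2012).

Fix $0<s<s'<1$. Let $\mathbb M'$ follow $\mathbb M$ until $s$, then the diffusion with drift $f+\nabla Y$ until $s'$, and then the law of $X_{[s',1]}$ under $\mathbb M$ given $X_{s'}$. Since $\nabla\cdot(\rho(b-\nabla Y))=0$, equation (2) is the Fokker–Planck equation of the middle piece. Hence $\mathbb M'$ also has marginals $\rho_t$.

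Split both entropies over the three intervals by the chain rule. The first terms agree. By convexity, the last term for $\mathbb M'$ is at most that for $\mathbb M$. Itô's formula for $Y_t(X_t)$ shows that $\mathbb E_{\mathbb M}\int_s^{s'}u\cdot\nabla Y$ depends only on the marginals. Evaluating it under $\mathbb P$ gives $\int_s^{s'}\!\int|\nabla Y|^2\rho$. Thus
$$H(\mathbb M|\mathbb Q)-H(\mathbb M'|\mathbb Q)\ge\frac1{2\varepsilon}\mathbb E_{\mathbb M}\int_s^{s'}\big(|u|^2-|\nabla Y|^2\big)dt=\frac1{2\varepsilon}\mathbb E_{\mathbb M}\int_s^{s'}|u-\nabla Y|^2dt .$$
For $\mathbb M=\mathsf F\mathbb P$, minimality forces $u=\nabla Y$. For $\mathbb M=\mathbb P$ and $[s,s']=J$, we obtain $\int_Je_t\le D$.

The definition of $\mathsf F$ is invariant under time reversal. If $q_t$ is the density of $\mathbb Q_t$, the reversed reference has the smooth drift $-f+\varepsilon\nabla\log q$. Relative to it, the reversed $\mathbb P$ has control $\hat\beta-\varepsilon\nabla\log q$. The projection of this control onto gradients is $\nabla\hat Y-\varepsilon\nabla\log q$. The same construction therefore gives $\int_J\hat e_t\le D$.

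Finally, let $\mathbb P'$ keep the laws of $X_{[0,t]}$ and $X_{[t,1]}$ under $\mathbb P$, but make them independent given $X_t$. It has the same time marginals as $\mathbb P$. Because $\mathbb Q$ is Markov,
$$H(\mathbb P|\mathbb Q)-H(\mathbb P'|\mathbb Q)=I(X_{[0,t]};X_{[t,1]}|X_t)\ge I(X_0;X_1|X_t).\qquad∎$$

**Lemma A.3.** *Let $G\subset J$ have positive measure. Suppose that for $t\in G$ we have $\rho^\pm\le M\rho_t$, and that all conditional densities $\pi^+(\cdot|x)$ and $\pi^-(\cdot|y)$ satisfy $\mathrm{LSI}(\varepsilon K)$. Then*
$$\mathcal E(\mathsf{RF}\mathbb P)\le\Big(1-\frac1{1+2(1+M)K/|G|}\Big)\mathcal E(\mathbb P).$$

*Proof.* Under $\mathbb P$, the density of $X_t$ given $X_0=x$ is $k_{0t}(x,\cdot)h_t(x,\cdot)$. Its ratio to $\pi^+(\cdot|x)$ is proportional to $h_t(x,\cdot)/\Psi$, whose logarithmic gradient is $(\beta_t-\nabla Y_t)/\varepsilon$. Averaging the LSI over $x\sim\mu$ gives $H(\mathbb P_{0t}|\pi^+)\le Ke_t$. Likewise $H(\mathbb P_{t1}|\pi^-)\le K\hat e_t$.

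By Proposition 3.4 and Lemma A.2, $\mathcal E(\mathbb P)\le D+(1+M)K(e_t+\hat e_t)$ for $t\in G$. Averaging over $G$ gives $\mathcal E(\mathbb P)\le(1+2(1+M)K/|G|)D$. Now use $\mathcal E(\mathsf{RF}\mathbb P)\le\mathcal E(\mathbb P)-D$. ∎

### A.3 Theorem 3.1

Let $\varepsilon\ge\varepsilon_1$ and $t\in J$. By Lemma A.1, $|\log\rho_t|$ and the oscillations in $z$ of $\log k_{0t}$ and $\log k_{t1}$ are at most $C/\varepsilon_1$. Since $\nabla\cdot(\rho\nabla Y)=\nabla\cdot(\rho b)$ and $|b|\le C$, (F3) bounds $\operatorname{osc}Y_t$. This bounds the oscillations of $\log\Psi$ and of $\log\hat\Psi=\log\rho_t-\log\Psi$.

The densities $\pi^+(\cdot|x)$ and $\pi^-(\cdot|y)$ thus lie between positive constants depending only on $\varepsilon_1,d,f$. So do their mixtures $\rho^\pm$. By (F1), Lemma A.3 applies with $G=J$ and with $K,M$ depending only on $\varepsilon_1,d,f$. ∎

### A.4 A Smooth Approximate Bridge

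**The Brownian case.** For smooth positive densities on $\mathbb T^d$, the optimal map is a diffeomorphism $T=\mathrm{id}+\nabla\phi$, with $\phi$ smooth and periodic and $DT$ positive definite (Cordero-Erausquin, 1999). Hence each $S_t=\mathrm{id}+t\nabla\phi$ is a diffeomorphism. The formulas $\bar\rho_t=(S_t)_\#\mu$ and $\bar\Phi_t\circ S_t=\phi+\frac t2|\nabla\phi|^2$ verify Assumption 3.2.

An eigenvalue $a$ of $DT$ gives the eigenvalue $(a-1)/(1+t(a-1))$ of $\nabla v_t$, which increases with $a$. The two integrals in (4) are therefore
$$\int_0^1\frac{a_{\max}^2\,ds}{(1+s(a_{\max}-1))^2}=a_{\max},\qquad\int_0^1\frac{ds}{(1+s(a_{\min}-1))^2}=\frac1{a_{\min}} .$$

From now on $f$ is general, Assumption 3.2 holds, and $m=4d+9$.

**Lemma A.4.** *For small $\varepsilon\ge0$ there are smooth $\sigma^\varepsilon>0$ and $\chi^\varepsilon$ on $[0,1]\times\mathbb T^d$ with the following properties. They equal $\bar\rho+O(\varepsilon)$ and $\bar\Phi+O(\varepsilon)$ in every $C^k$ norm. The function $\sigma^\varepsilon$ is a polynomial of degree at most $m$ in $\varepsilon$, with $\sigma^\varepsilon_0=\mu$ and $\sigma^\varepsilon_1=\nu$. Finally,*
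$$\partial_t\sigma+\nabla\cdot(\sigma(f+\nabla\chi))=\tfrac\varepsilon2\Delta\sigma,\tag{8}$$
$$r:=\partial_t\chi+f\cdot\nabla\chi+\tfrac12|\nabla\chi|^2+\tfrac\varepsilon2\Delta\chi=O(\varepsilon^{m+1})\quad\text{uniformly}.\tag{9}$$

*Proof.* Substitute $\sum_{n\le m}\varepsilon^n(\sigma^{(n)},\chi^{(n)})$, with leading term $(\bar\rho,\bar\Phi)$. At order $n\ge1$ we must solve
$$\partial_t\chi^{(n)}+v\cdot\nabla\chi^{(n)}=A,\qquad\partial_t\sigma^{(n)}+\nabla\cdot(\sigma^{(n)}v+\bar\rho\nabla\chi^{(n)})=\nabla\cdot B,$$
with $\sigma^{(n)}_0=\sigma^{(n)}_1=0$. Here $A$ and $B$ are smooth and determined by lower orders.

Let $S_t$ be the flow of $v$. The first equation holds if $\chi^{(n)}_t\circ S_t=u+\int_0^tA_s\circ S_s\,ds$, for any function $u$. Put $\varsigma_t=(\sigma^{(n)}_t\circ S_t)\det DS_t$. By Piola's identity and $(\bar\rho_t\circ S_t)\det DS_t=\mu$, the second equation becomes
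$$\partial_t\varsigma=-\nabla\cdot(\mu\,\Gamma_t\nabla u)+\nabla\cdot\tilde B_t,\qquad\Gamma_t=DS_t^{-1}DS_t^{-\mathsf T},$$
where $\tilde B$ is smooth and independent of $u$. Starting from $\varsigma_0=0$, the condition $\varsigma_1=0$ reads
$$\nabla\cdot\Big(\mu\int_0^1\Gamma_t\,dt\ \nabla u\Big)=\nabla\cdot\int_0^1\tilde B_t\,dt .$$
This equation is uniformly elliptic and has a smooth solution on the torus.

The truncated series satisfies (8) and $r=0$ up to $O(\varepsilon^{m+1})$ in every $C^k$ norm. The defect in (8) has zero spatial mean. Cancel it by adding to $\chi$ the mean-zero function $\zeta_t$ for which $-\nabla\cdot(\sigma_t\nabla\zeta_t)$ equals the defect. By elliptic regularity, applied also to time derivatives, $\zeta=O(\varepsilon^{m+1})$ in every $C^k$ norm. So (9) is preserved. ∎

For $\varepsilon>0$, let $\mathbb N^\varepsilon$ be the diffusion started from $\mu$ with drift $f+\nabla\chi^\varepsilon$. By (8) its marginals are $\sigma^\varepsilon_t$, so it lies in $\mathcal P(\mu,\nu)$. The Girsanov and Itô formulas give
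$$\varepsilon\log\frac{d\mathbb N^\varepsilon}{d\mathbb Q}=\chi_1(X_1)-\chi_0(X_0)-\int_0^1r_t(X_t)\,dt .$$
The same formula holds on subintervals. Hence the transition densities of $\mathbb N^\varepsilon$ are
$$k_{st}(x,z)\exp\big((\chi_t(z)-\chi_s(x))/\varepsilon+O(\varepsilon^m)\big).\tag{10}$$

On $\mathcal P(\mu,\nu)$, the functionals $H(\cdot|\mathbb N^\varepsilon)$ and $\mathcal E$ differ by a constant plus $O(\varepsilon^m)$. Both have minimum zero, so
$$|H(\mathbb P|\mathbb N^\varepsilon)-\mathcal E(\mathbb P)|\le C\varepsilon^m\tag{11}$$
whenever they are finite. For a bridge mixture, Girsanov's theorem and Jensen's inequality also give
$$\int_0^1\!\!\int|b_t-\nabla\chi_t|^2\rho_t\,dz\,dt\le2\varepsilon H(\mathbb P|\mathbb N^\varepsilon).\tag{12}$$

### A.5 Theorem 3.3

Let $\mathcal E(\mathbb P)\le\varepsilon^{d+1}$. By (11), $H(\mathbb P|\mathbb N^\varepsilon)\le2\varepsilon^{d+1}$ for small $\varepsilon$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform in $\mathbb P$, time and space.

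*Step 1: densities.* For $t\in J$, the function $u=\log(\rho_t/\sigma_t)$ is $C/\varepsilon$-Lipschitz by (7). Put $\eta=\min\{1,\|u\|_\infty\}$. Then $|u|\ge\eta/2$ on a ball of radius $c\eta\varepsilon$, so
$$2\varepsilon^{d+1}\ge H(\rho_t|\sigma_t)=\int(ue^u-e^u+1)\sigma_t\ge c\,\eta^{d+2}\varepsilon^d .$$
Hence $\rho_t=\sigma_te^{o(1)}$. In particular, $C^{-1}\le\rho_t\le C$.

*Step 2: potentials.* By (12) and Markov's inequality, there is $G\subset J$ with $|G|\ge0.49$ on which $\|b_t-\nabla\chi_t\|_{L^2}^2\le C\varepsilon^{d+2}$. This field is bounded by (7), so
$$\|b_t-\nabla\chi_t\|_{L^{d+1}}\le C\varepsilon^{(d+2)/(d+1)}=o(\varepsilon).$$
Since $\nabla\cdot(\rho\nabla(Y-\chi))=\nabla\cdot(\rho(b-\nabla\chi))$, (F3) gives $\operatorname{osc}(Y_t-\chi_t)=o(\varepsilon)$. The additive constant in $\Phi_t$ does not affect $\pi^\pm$. We may choose it so that, for $t\in G$,
$$\Psi=e^{\chi_t/\varepsilon+o(1)},\qquad\hat\Psi=\sigma_te^{-\chi_t/\varepsilon+o(1)} .$$

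*Step 3: half-bridges.* Let $t\in G$. By (10), $\pi^+(\cdot|x)$ and $\pi^-(\cdot|y)$ agree up to factors $e^{o(1)}$ with the densities of $X_t$ under $\mathbb N^\varepsilon$ given $X_0=x$ and given $X_1=y$, respectively. Integrating against $\mu$ and $\nu$ gives $\rho^\pm=\sigma_te^{o(1)}\le1.1\rho_t$ for small $\varepsilon$.

The forward drift of $\mathbb N^\varepsilon$ tends to $v$ in $C^1$. Its backward drift $-f-\nabla\chi+\varepsilon\nabla\log\sigma$ tends to $-v$ in $C^1$. By (F2) and (F1), $\pi^+(\cdot|x)$ and $\pi^-(\cdot|y)$ satisfy LSIs with constants
$$\varepsilon\Big(\int_0^te^{2\int_s^tL_+}ds+o(1)\Big),\qquad\varepsilon\Big(\int_t^1e^{2\int_t^sL_-}ds+o(1)\Big).$$
Because $L_\pm\ge0$ and $t\in J$, both integrals are at most $\Lambda-\frac14$.

For small $\varepsilon$, Lemma A.3 therefore applies with $M=1.1$ and $K=\Lambda$. Finally, $1+2(2.1)\Lambda/0.49\le10\Lambda$. ∎

### A.6 Theorem 4.1 and Corollary 4.2

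**Lemma A.5.** *Let $\tau$ be small enough, depending on the data. Suppose the bridge mixtures $\mathbb P^i$ at the nodes of scale $\tau$ have errors at most $\tau^m$. For $0\le\varepsilon\le\tau$, the curve (5) is bounded below by $c$, and*
$$\int_0^1\!\!\int|\nabla\tilde Y-\nabla\chi^\varepsilon|^2\tilde\rho\le C\tau^{2d+5}.\tag{13}$$
*If also $\varepsilon\ge\tau^2/2$, the restart at level $\varepsilon$ is a bridge mixture with error at most $\varepsilon^{d+1}$.*

*Proof.* Write $\sigma^i,\chi^i,\mathbb N^i$ for the objects of Section A.4 at level $\varepsilon^{(i)}$, and put $\xi^i=\rho^i-\sigma^i$. By (11), $H(\mathbb P^i|\mathbb N^i)\le C\tau^m$. Pinsker's inequality gives $\sup_t\|\xi^i_t\|_{L^1}\le C\tau^{m/2}$. By (2) and (8),
$$\partial_t\xi^i=\tfrac{\varepsilon^{(i)}}2\Delta\xi^i-\nabla\cdot F^i,\qquad F^i=\xi^i(f+\nabla\chi^i)+\rho^i(b^i-\nabla\chi^i).$$
By (12) and Cauchy–Schwarz, $\int_0^1\|F^i_t\|_{L^1}^2dt\le C\tau^m$. Each Fourier coefficient of $\xi^i$ is continuous on $[0,1]$, since paths are continuous. It therefore lies in $H^1(0,1)$ and vanishes at both ends.

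The operator $\Pi$ keeps $O(\tau^{-d})$ modes, and each spatial derivative costs a factor $O(\tau^{-1})$. So
$$\sup_t\|\Pi\xi^i_t\|_{C^2}+\|\partial_t\Pi\xi^i\|_{L^2([0,1]\times\mathbb T^d)}\le C\tau^{m/2-d-2}=C\tau^{d+5/2}.\tag{14}$$

Lagrange interpolation is exact for the polynomial $\sigma^\varepsilon$. Hence
$$\xi:=\tilde\rho-\sigma^\varepsilon=\sum_iw_i(\varepsilon)\Pi\xi^i-(1-\Pi)(\sigma^\varepsilon-\rho^{\rm lin}).$$
The weights $w_i(\varepsilon)$ are bounded in terms of $m$ for $\varepsilon\in[0,\tau]$. By uniform smoothness, the last term and its derivatives are smaller than any power of $\tau$. So $\xi$ satisfies the bound (14), and $c\le\tilde\rho\le C$ for small $\tau$. Subtracting (8) from (6) gives
$$\nabla\cdot\big(\tilde\rho\nabla(\tilde Y-\chi^\varepsilon)\big)=-\partial_t\xi-\nabla\cdot\big(\xi(f+\nabla\chi^\varepsilon)\big)+\tfrac\varepsilon2\Delta\xi .$$
The energy estimate and Poincaré's inequality yield (13).

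For every $k$, we have $\tilde\rho\in L^\infty_tC^k_z$ and $\partial_t\tilde\rho\in L^2_tC^k_z$. Elliptic regularity gives $\nabla\tilde Y\in L^2_tC^k_z$. The diffusion $\tilde{\mathbb M}$ with drift $f+\nabla\tilde Y$, or the deterministic flow when $\varepsilon=0$, is thus well defined. By (6) it has marginals $\tilde\rho_t$.

If $\varepsilon\ge\tau^2/2$, Girsanov's theorem, (11) and (13) give
$$\mathcal E(\mathsf R\tilde{\mathbb M})\le\mathcal E(\tilde{\mathbb M})\le C\tau^{2d+5}/\varepsilon+C\varepsilon^m\le C\tau\,\varepsilon^{d+1}.$$
This is at most $\varepsilon^{d+1}$ for small $\tau$. ∎

*Proof of Theorem 4.1.* Choose $\varepsilon_0\le1/e$ below the thresholds of Theorem 3.3 and Lemma A.5. Since $\tau_n=\tau_{n+1}^2>\varepsilon_0^2$, the first nodes lie in $[\varepsilon_0^2/2,\varepsilon_0]$. At these levels Lemma A.1 bounds $k_{01}$ from below, so the error of the independent coupling is at most a constant. By Theorem 3.1, a fixed number $N_0$ of rounds brings it below $\varepsilon_0^{2m}\le\tau_n^m$.

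Suppose all errors at scale $\tau_{j+1}$ are at most $\tau_{j+1}^m$. The nodes of scale $\tau_j$ lie in $[\tau_{j+1}^2/2,\tau_{j+1}^2]$. By Lemma A.5, each restart lands in the neighborhood of Theorem 3.3. The prescribed rounds then reduce its error to at most $\tau_j^m$. By induction this holds down to $j=0$, whose top node is $\varepsilon$. The final rounds give error at most $\delta$.

We have $\log(1/\tau_j)\ge1$ and $\sum_j\log(1/\tau_j)\le2\log(1/\varepsilon)$. So Step 3 of Algorithm 2 uses at most
$$(m+1)\sum_{j<n}\Big(2+10\Lambda m\log\frac1{\tau_j}\Big)\le20(m+1)^2\Lambda\log\frac1\varepsilon$$
rounds. Take $C_0=(m+1)N_0+1$. ∎

*Proof of Corollary 4.2.* Run Steps 1–3 of Algorithm 2 with target level $\tau=\min\{\varepsilon_0,c\delta\}$. Then apply (5) and (6) with $\varepsilon=0$. The resulting flow has marginals $\tilde\rho_t$, so it carries $\mu$ to $\nu$. Since $\chi^0=\bar\Phi$ and $\tilde\rho$ is bounded below, (13) gives the stated accuracy when $c$ is small enough. ∎
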